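\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\dn}{\mathbf{n}}
\newcommand{\de}{\mathbf{e}}
\newcommand{\dg}{\boldsymbol{\delta}}
\newcommand{\Key}{\mathsf{Key}}
\newcommand{\Body}{\mathsf{Body}}
\newcommand{\OPT}{\mathsf{OPT}}

\begin{document}
\title{Minimum-Cost Knock-Pick Planning:\\A Flow Theorem for Tilted Costs and\\a Dichotomy over Knock Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Minimum-Cost Knock-Pick Planning}
\institute{}
\maketitle

\begin{abstract}
A parallel gripper cannot clear a tightly packed grid of identical blocks unless some blocks are first knocked loose. Lu and Shome showed that the number of knocks can be minimized by matching. This work extends their theorem to costs that depend on the block and on the direction of the knock. The costs must be \emph{tilted}: a southward (westward) knock is never cheaper than two specified nearby northward (eastward) knocks. Unit costs are tilted, as are arbitrary costs on two perpendicular directions when the other two are forbidden. For tilted costs, the optimum satisfies a min--max formula and is computed by one minimum-cost flow, in time $k^{1+o(1)}$ for $k$ blocks and polynomially bounded integer costs. For unrestricted costs, two opposite directions already make the problem NP-hard, even when each block costs $1$ or $2$. With polynomially bounded costs they also exclude every constant approximation factor, unless $\mathrm{P}=\mathrm{NP}$. The weighted problem is thereby classified for every set of axis-parallel knock directions.
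\end{abstract}

\section{Introduction}

A parallel gripper needs free space on two opposite sides of an object. In a packed layer of blocks there may be no such object, and the robot has to knock a block away before it can continue picking. Lu and Shome~\cite{lu} formalized this task as \emph{knock--pick} (KP) planning for identical blocks on a grid. Their main theorem identifies the minimum number of knocks with the size of a smallest partition of the occupied $2\times2$ squares, called \emph{faces}, into singletons and adjacent pairs. A matching computes this partition.

Counting knocks treats all of them alike. In practice a block may be fragile, a direction may be unavailable, and some knocks need more attempts than others. Retries already occur in the simulations of~\cite{lu}. The question is therefore: \emph{when can a cheapest KP plan be computed efficiently if every knock has its own cost?}

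Putting weights on the face matching does not answer it. The cheapest knocks that cover the faces can be impossible to execute, and an optimal plan may have to knock a block that lies in no face (Fig.~\ref{fig:bridge}). This work identifies the missing constraints. For northward and eastward knocks they are diagonal \emph{chains} that join two faces, and the linear program for breaking all chains has an integral optimum.

There are three contributions, each for an arrangement of $k$ blocks.
\begin{enumerate}
\item[(i)] For \emph{tilted} costs (Definition~\ref{def:tilt}), the optimum equals the value of a minimum-cost flow of size $O(k)$, and also the value of a maximum fractional packing of chains. It is attained using only northward and eastward knocks (Theorem~\ref{thm:main}). The theorem of~\cite{lu} follows as the unit-cost case.
\item[(ii)] For tilted, polynomially bounded integer costs, an optimal execution is found deterministically in time $k^{1+o(1)}$. Individual knocks may be forbidden, provided the costs remain tilted.
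\item[(iii)] For arbitrary costs on a fixed set of axis-parallel directions, the problem is polynomial if the set has no opposite pair, and NP-hard otherwise. In the second case it has no constant-factor approximation unless $\mathrm{P}=\mathrm{NP}$ (Theorems~\ref{thm:hard} and~\ref{thm:inapprox}).
\end{enumerate}

\section{Related Work}

\paragraph{Knock--Pick Planning.}
The model, the use of faces and the counting lower bound are due to Lu and Shome~\cite{lu}, which is the closest earlier work. We know of no later extension. Their face graph is planar and bipartite, so a near-linear bound for the \emph{unit-cost} matching already follows from~\cite{borradaile}. The advance here concerns costs. The feasibility argument of~\cite{lu} follows blockers among the gadgets of a face cover. The argument below is different, and it also accounts for blockers that belong to no face.

\paragraph{Rearrangement and Disassembly.}
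Optimal tabletop rearrangement~\cite{han} and clutter removal~\cite{tang} are NP-hard. Goldwasser and Motwani~\cite{gm} proved quasi-NP-hardness of approximating, within $2^{\log^{1-\varepsilon}n}$, the number of removals needed to reach one of $n$ unit disks. Theorem~\ref{thm:inapprox} has the same form but concerns complete clearing with picks and two knock directions. Straight-line removal of grid tiles also arises in tilt assembly~\cite{becker}, where the constraint is connectivity instead of gripper clearance.

\paragraph{Optimization Tools.}
We use the classical integrality and polynomial solvability of minimum-cost flow~\cite{schrijver}. For $m$ arcs and polynomially bounded integer data, such a flow can be computed deterministically in time $m^{1+o(1)}$~\cite{brand}. We also use that the minimum size of a vertex cover is NP-hard to approximate within $1.36$~\cite{ds}. Two general ideas in Section~\ref{sec:inapprox} are borrowed: amplifying a gap by composing an instance with itself, as in~\cite{kmr}, and letting one output trigger the rest of the instance, as in~\cite{chen}.

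\section{Problem Formulation}

The setting is that of~\cite{lu}. Identical blocks occupy a set $\cB\subset\Z^2$ of $k$ cells, and their destinations impose no constraints. Write $\de=(1,0)$ for east, $\dn=(0,1)$ for north, and $\cD=\{\pm\de,\pm\dn\}$.

\subsection{Manipulation Primitives}
Let $X\subseteq\cB$ be the set of blocks still present, and let $v\in X$.

\smallskip\noindent\textbf{Pick feasibility.}
The block $v$ can be picked if it has no horizontal neighbor in $X$ or no vertical neighbor in $X$.

\smallskip\noindent\textbf{Knock feasibility.}
For $d\in\cD$, the knock $(v,d)$ is feasible if $v+td\notin X$ for every integer $t\ge1$.

\smallskip
Either action deletes $v$ from $X$. An \emph{execution} is a sequence of feasible actions that deletes all of $\cB$. Feasibility is \emph{monotone}: a feasible action on $v$ stays feasible when other blocks are deleted.

\begin{definition}[Minimum-cost KP planning]
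Given $c:\cB\times\cD\to\Z_{\ge0}\cup\{\infty\}$, the cost $c(\pi)$ of an execution $\pi$ is the total cost of its knocks. The task is to find an execution of minimum cost, denoted $\OPT$.
\end{definition}

The value $\infty$ forbids a knock. The problem of~\cite{lu} is the case $c\equiv1$.

\begin{definition}[Tilted costs]\label{def:tilt}
The cost $c$ is \emph{tilted} if, for all $v\in\cB$ and $d\in\{\dn,\de\}$,
\[
c(v,-d)\ \ge\ c(u,d)\qquad\text{for each } u\in\{v+d,\ v+\dn+\de\}\cap\cB .
\]
\end{definition}

After reflecting the axes if necessary, the following costs are tilted:
\begin{itemize}
\item costs that depend only on the direction, including $c\equiv1$;
\item costs $c(v,d)=a(v)$, where $a$ is nonincreasing in both coordinates;
\item arbitrary costs on two perpendicular directions, with the other two forbidden.
\end{itemize}

\section{Methodology}

The argument has four steps: (i) characterize the sets of northward and eastward knocks that can clear the table, (ii) show that under tilted costs the other directions are unnecessary, (iii) express the characterization as a flow, and (iv) turn an optimal flow into an execution.

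\begin{definition}[Cores]
A \emph{core} is a nonempty set $X\subseteq\cB$ in which every block has both a horizontal and a vertical neighbor. A set $K$ of knocks is \emph{sufficient} if some execution uses only knocks from $K$.
\end{definition}

\begin{lemma}[Greedy execution]\label{lem:core}
A set $K$ is sufficient if and only if, in every core, some knock of $K$ is feasible. In that case, performing feasible picks and feasible knocks of $K$ in any order, for as long as possible, deletes all blocks.
\end{lemma}
\begin{proof}
By monotonicity, the first action of an execution on a core $X$ is feasible in $X$, so it is a knock. Conversely, if the greedy process stops early, the remaining blocks form a core in which no knock of $K$ is feasible. \qed
\end{proof}

\subsection{Faces and Chains}

Let $\cA=\cB\times\{\dn,\de\}$, and let $\dg=\de-\dn$ be the southeast diagonal step. The \emph{level} of a cell is the sum of its coordinates.

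\begin{definition}[Elbows and faces]
A block $v$ is an \emph{elbow} if $v-\de,\,v-\dn\in\cB$. It is a \emph{face} if the whole square $Q(v)=\{v,\,v-\de,\,v-\dn,\,v-\de-\dn\}$ lies in $\cB$.
\end{definition}

Thus an occupied square is named by its northeast block. Elbows and faces always refer to the initial set $\cB$.

\begin{definition}[Chains and keys]
A \emph{chain} $C=[f,g]$ is a sequence $f,f+\dg,\dots,g$ of elbows in which $f$ and $g$ are faces. The case $f=g$ is allowed. Its \emph{body} and its \emph{keys} are
\begin{align*}
\Body(C)&=Q(f)\cup Q(g)\cup\bigcup_{w\in C}\{w,\,w-\de,\,w-\dn\},\\
\Key(C)&=\bigl(C\times\{\dn,\de\}\bigr)\cup\{(f-\de,\dn),\ (g-\dn,\de)\}.
\end{align*}
Distinct faces $f,g$ are \emph{consecutive} if $[f,g]$ is a chain containing no other face. Its other members form the set $I(f,g)$ of \emph{inner elbows}. If $I(f,g)\ne\emptyset$, the chain is a \emph{bridge}, and its \emph{feet} are $f-\dn$ and $g-\de$.
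\end{definition}

Consecutive faces that do not form a bridge share the block $f-\dn=g-\de$. In a bridge, $f+\dg$ and $g-\dg$ are elbows but not faces, so $f-2\dn$ and $g-2\de$ are not in $\cB$. Hence \emph{a foot is never an elbow}.

\begin{figure}[t]
\[
\begin{array}{|c|c|c|c|}\hline
\bullet&f&&\\\hline
\bullet&a&w&\\\hline
&&b&g\\\hline
&&\bullet&\bullet\\\hline
\end{array}
\]
\caption{A bridge $[f,g]$ with inner elbow $w$ and feet $a,b$. Blank cells are empty. Let $(a,\de)$ and $(b,\dn)$ cost $1$ and let all other knocks cost $M>3$. These costs are tilted. The two cheap knocks cover both faces, but $w$ obstructs both, so $\OPT\ge M$. If the cost of $(w,\dn)$ is lowered to $1$, then $\OPT=3$, and every optimal execution knocks $w$, which lies in no occupied square.}
\label{fig:bridge}
\end{figure}

\begin{lemma}[Chains are the only obstructions]\label{lem:chain}
A set $K\subseteq\cA$ is sufficient if and only if it contains a key of every chain.
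\end{lemma}
\begin{proof}
Let $C=[f,g]$. A block of $\Body(C)$ outside $Q(f)\cup Q(g)$ either belongs to $C$, and has its west and south neighbors in the body, or has its north and east neighbors in $C$. So the body is a core. Among its blocks outside $C$, only $f-\de$ lacks a north neighbor and only $g-\dn$ lacks an east neighbor. Every knock of $\cA$ that is feasible in the body is therefore a key, and necessity follows from Lemma~\ref{lem:core}.

For sufficiency, let $X$ be a core and let $\ell$ be its largest level. Choose a maximal sequence $f,f+\dg,\dots,g$ of blocks of $X$ on level $\ell$. These blocks have no north or east neighbor in $X$. Their west and south neighbors must then be in $X$, so they are elbows.

The block $f-\de$ has a vertical neighbor in $X$. The cell above it is $f-\dg$, which is not in $X$ by maximality. Hence $f-\de-\dn\in X$, and $f$ is a face. Likewise the cell east of $g-\dn$ is $g+\dg\notin X$, so $g$ is a face. Thus $[f,g]$ is a chain.

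The rays of its keys contain only cells of level greater than $\ell$ and the empty cells $f-\dg$, $g+\dg$. All its keys are therefore feasible in $X$, and Lemma~\ref{lem:core} applies. \qed
\end{proof}

\subsection{Eliminating Southward and Westward Knocks}

\begin{lemma}[Two directions suffice]\label{lem:redirect}
If $c$ is tilted and $\pi$ is an execution, there is a sufficient set $K\subseteq\cA$ of total cost at most $c(\pi)$.
\end{lemma}
\begin{proof}
Put the northward and eastward knocks of $\pi$ into $K$ and call them \emph{primary}. Then process the remaining knocks $(v,-d)$ of $\pi$, where $d\in\{\dn,\de\}$, in any order:
\begin{itemize}
\item if $v+d$ is an elbow with no primary knock so far, add $(v+d,d)$ and call it primary;
\item otherwise add $(v+\dn+\de,d)$, provided that $v+\dn+\de\in\cB$.
\end{itemize}
The cost bound follows from Definition~\ref{def:tilt}. Each block has at most one primary knock. Call a block \emph{marked} if $K$ contains a knock on it. By construction,
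\begin{equation}\label{eq:mark}
\text{if $\pi$ contains $(v,-d)$ and $v+d$ is an elbow, then $v+d$ is marked.}
\end{equation}

For a face $f$, let $\kappa(f)$ be the first action of $\pi$ on $Q(f)$. It is a knock pointing out of $Q(f)$. Suppose that $f$ is unmarked. Then $\kappa(f)$ does not act on $f$, and by~\eqref{eq:mark} it is neither $(f-\de,-\de)$ nor $(f-\dn,-\dn)$. If it acts on $f-\de-\dn$, it was processed by the first rule, since the second would have marked $f$. This leaves two cases.
\begin{itemize}
\item[(V)] $\kappa(f)$ is $(f-\de,\dn)$ or $(f-\de-\dn,-\dn)$. Then $(f-\de,\dn)$ is primary. If $f-\de$ is not an elbow, this primary knock equals $\kappa(f)$.
\item[(H)] $\kappa(f)$ is $(f-\dn,\de)$ or $(f-\de-\dn,-\de)$. Then $(f-\dn,\de)$ is primary. If $f-\dn$ is not an elbow, this primary knock equals $\kappa(f)$.
\end{itemize}

Suppose that $K$ contains no key of some chain. All members of this chain are unmarked, its first face has type (H), and its last face has type (V). It therefore contains consecutive faces $f,g$ of types (H) and (V), in that order. If $g=f+\dg$, the block $f-\dn=g-\de$ has two primary knocks, which is impossible. So $[f,g]$ is a bridge. Since feet are not elbows, $\kappa(f)=(f-\dn,\de)$ and $\kappa(g)=(g-\de,\dn)$.

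Consider the first action of $\pi$ on the core $\Body([f,g])$. It is a knock. It is neither $\kappa(f)$ nor $\kappa(g)$, because each of these points at an adjacent inner elbow. So it does not act on $Q(f)\cup Q(g)$. If it acts on an inner elbow, it goes north or east, and that elbow is marked. Otherwise it acts on a block whose north and east neighbors are inner elbows. It then goes south or west, and one of those elbows is marked by~\eqref{eq:mark}. Both cases are contradictions. By Lemma~\ref{lem:chain}, $K$ is sufficient. \qed
\end{proof}

\subsection{Optimal Chain Covers via Minimum-Cost Flow}

For $x\in\mathbb{R}_{\ge0}^{\cA}$, write $x(K)=\sum_{a\in K}x(a)$ and $z_v=x(v,\dn)+x(v,\de)$. The fractional chain covers form the polyhedron
\[
P=\{x\ge0:\ x(\Key(C))\ge1\text{ for every chain }C\}.
\]
There can be quadratically many chains. We compare $P$ with the following system (F), which has size $O(k)$, in the variables $x\ge0$:
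\begin{align}
z_v&\le1 &&\text{for each block }v,\tag{F1}\\
x(f-\de,\dn)+z_f+x(f-\dn,\de)&\ge1&&\text{for each face }f,\tag{F2}\\
x(f-\dn,\de)+x(g-\de,\dn)-\sum_{w\in I(f,g)}z_w&\le1&&\text{for each bridge }[f,g].\tag{F3}
\end{align}

\begin{lemma}[Local constraints describe minimal covers]\label{lem:local}
Every solution of \textup{(F)} lies in $P$. Every coordinatewise minimal point of $P$ solves \textup{(F)}.
\end{lemma}
\begin{proof}
For any consecutive faces $f,g$, let $\lambda(f,g)$ be the expression on the left of (F3). When $g=f+\dg$ it equals $z_{f-\dn}$. If $[f',f]$ and $[g,g']$ are chains, then so is $[f',g']$, and
\begin{equation}\label{eq:glue}
x(\Key[f',g'])=x(\Key[f',f])+x(\Key[g,g'])-\lambda(f,g).
\end{equation}
Constraint (F2) is the covering inequality of $[f,f]$, while (F1) and (F3) give $\lambda\le1$. The first claim follows from~\eqref{eq:glue} by induction on the number of faces in the chain.

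Now let $x$ be minimal in $P$. It satisfies (F2). Each knock with positive value is a key of a \emph{tight} chain, meaning one with $x(\Key(C))=1$. In particular all coordinates are at most $1$.

Constraint (F3) holds if one of its first two terms is zero. Otherwise both of those knocks are keys of tight chains. As the feet are not elbows, these chains have the forms $[f',f]$ and $[g,g']$. Then~\eqref{eq:glue} gives $1\le2-\lambda(f,g)$, which is (F3).

For (F1), we may likewise assume that $(v,\de)$ and $(v,\dn)$ are keys of tight chains. If $v$ is a member of either chain, then $z_v\le1$. Otherwise the first chain ends at $f=v+\dn$ and the second starts at $g=v+\de=f+\dg$. Now~\eqref{eq:glue} gives $1\le2-z_v$. \qed
\end{proof}

\begin{lemma}[Network structure]\label{lem:flow}
Fix $x(a)=0$ for each knock $a$ of infinite cost. Minimizing the cost of $x$ subject to \textup{(F)} is a minimum-cost flow problem with $O(k)$ nodes and arcs, whose capacities and demands are integers of magnitude $O(k)$. If it is feasible, it has an optimum with $x\in\{0,1\}^{\cA}$.
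\end{lemma}
\begin{proof}
Let $[f,g]$ be a bridge. Its feet are not elbows, and $f+\dg$, $g-\dg$ are not faces. So $x(f-\dn,\dn)$ and $x(g-\de,\de)$ occur only in (F1) and can be set to zero. At a foot, (F1) then bounds a single variable. No block is a foot of two bridges: exactly one of its north and east neighbors is a face, and that face determines the bridge.

For each block $v$ that is not a foot, treat $z_v$ as a separate variable of cost zero. Bound all variables by $0$ and $1$. The remaining constraints are the rows
\begin{align*}
z_v-x(v,\dn)-x(v,\de)&=0 &&\text{($v$ not a foot)},\\
x(f-\de,\dn)+z_f+x(f-\dn,\de)&\ge1&&\text{($f$ a face)},\\
\sum_{w\in I(f,g)}z_w-x(f-\dn,\de)-x(g-\de,\dn)&\ge-1&&\text{($[f,g]$ a bridge)}.
\end{align*}
Multiply a face or bridge row by $(-1)^{\ell}$, where $\ell$ is the level of $f$. Multiply the row of a block of level $\ell$ by $(-1)^{\ell+1}$. The variables of a block $v$ of level $\ell$ can then have only the following nonzero coefficients.
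\begin{center}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{lll}
\toprule
Variable & Coefficient $(-1)^{\ell}$ & Coefficient $(-1)^{\ell+1}$\\
\midrule
$z_v$ & face $v$, or bridge with $v$ inner & block $v$\\
$x(v,d)$, $v$ not a foot & block $v$ & face $v+d$\\
$x(v,d)$, $v$ a foot & bridge with foot $v$ & face $v+d$\\
\bottomrule
\end{tabular}
\end{center}
An inner elbow is not a face and belongs to only one bridge. Every column therefore has at most one $+1$ and at most one $-1$. This remains true when the inequalities are given slack variables, which are bounded by $k$.

Append the negative of the sum of all equations as one more row. Each nonzero column now has exactly one $+1$ and one $-1$. The equations are thus the flow conservation constraints of a directed graph, and integrality follows~\cite{schrijver}. \qed
\end{proof}

\subsection{Optimal Cost and KP-Feasibility}

A \emph{chain packing} assigns a number $y_C\ge0$ to each chain so that
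\[
\sum_{C:\ a\in\Key(C)}y_C\ \le\ c(a)\qquad\text{for every }a\in\cA .
\]
Its value is $\sum_C y_C$.

\begin{theorem}[Optimal plans for tilted costs]\label{thm:main}
Let $\cB$ be any arrangement of $k$ blocks, and let $c$ be tilted. Then $\OPT$ is finite if and only if every chain has a key of finite cost. In that case:
\begin{enumerate}
\item[(i)] $\OPT$ equals both the minimum cost of the flow problem \textup{(F)} and the maximum value of a chain packing;
\item[(ii)] some optimal execution knocks only northward and eastward;
\item[(iii)] such an execution can be computed deterministically in polynomial time, and in time $k^{1+o(1)}$ if the finite costs are polynomially bounded in $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
A sufficient set $K$ yields an execution that costs at most as much as $K$. By Lemmas~\ref{lem:chain} and~\ref{lem:redirect}, $\OPT$ is therefore the least cost of a $0/1$ point of $P$. This proves the finiteness criterion and~(ii).

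Restrict $x$ to knocks of finite cost, and let $\mu_P$ and $\mu_F$ be the minimum costs over $P$ and over (F). Clearly $\mu_P\le\OPT$. Every point of $P$ dominates a minimal point, and costs are nonnegative, so Lemma~\ref{lem:local} gives $\mu_F\le\mu_P$. By Lemma~\ref{lem:flow}, $\mu_F$ is attained by a $0/1$ vector. This vector lies in $P$ by Lemma~\ref{lem:local}, so $\OPT\le\mu_F$. The three values coincide. Chain packing is the linear programming dual of minimization over $P$, which completes~(i). Part~(iii) is proved in Section~\ref{sec:solver}. \qed
\end{proof}

Following~\cite{lu}, an \emph{exact face cover} is a partition of the faces into singletons and pairs of the form $\{f,f+\de\}$ or $\{f,f+\dn\}$.

\begin{corollary}[Unit costs; cf.\ {\cite[Theorem~1]{lu}}]
The minimum number of knocks equals the minimum size of an exact face cover. It is attained with any prescribed pair of perpendicular directions.
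\end{corollary}
\begin{proof}
The lower bound is that of~\cite{lu}: each face is first broken by a knock, and a knock breaks at most two faces, which are then adjacent. Conversely, given an exact cover, choose $(f,\dn)$ for each part $\{f\}$ or $\{f,f+\de\}$, and $(f,\de)$ for each part $\{f,f+\dn\}$. This satisfies (F2). The chosen blocks are distinct elbows, so none is a foot, and (F1) and (F3) hold. Apply Theorem~\ref{thm:main}, reflecting the axes for the other pairs of directions. \qed
\end{proof}

\begin{remark}
The proof of Lemma~\ref{lem:redirect} uses only that each knock of $\pi$ points at an empty adjacent cell. For tilted costs, the optimum is therefore the same whether a knock needs one free cell or its entire ray.
\end{remark}

\subsection{Optimal Weighted KP Solver}\label{sec:solver}

\begin{algorithm}[t]
\caption{\textsc{FlowKPSolver}}\label{alg:solver}
\begin{algorithmic}[1]
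\Require Blocks $\cB$ and tilted costs $c$ with $\OPT<\infty$
\Ensure A minimum-cost execution $\pi$
\State Find the elbows, faces and bridges of $\cB$
\State $x\gets$ an integral optimum of the flow problem in Lemma~\ref{lem:flow}
\State $K\gets\{a\in\cA:x(a)=1\}$;\quad $X\gets\cB$;\quad $\pi\gets()$
\While{$X\ne\emptyset$}
\State Choose a feasible pick, or else a feasible knock of $K$
\State Append it to $\pi$ and delete its block from $X$
\EndWhile
\State \Return $\pi$
\end{algorithmic}
\end{algorithm}

The set $K$ in Algorithm~\ref{alg:solver} is sufficient and costs $\OPT$. By Lemma~\ref{lem:core} the loop never stalls, so its output is optimal.

The network is built in time $O(k\log k)$ by sorting the blocks along rows, columns and diagonals. For the loop, keep each row and column as a doubly linked list, together with queues of feasible actions. After a deletion, only the four neighbors of the deleted block, the top block of its column and the easternmost block of its row need to be examined again. The loop therefore takes time $O(k)$. Running it with all finite-cost knocks of $\cA$ also tests whether $\OPT<\infty$.

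The flow takes polynomial time in general~\cite{schrijver}, and time $k^{1+o(1)}$ for polynomially bounded costs~\cite{brand}. This proves Theorem~\ref{thm:main}(iii).

\section{Results for Opposite Directions}

Two families of instances show that the hypothesis of Theorem~\ref{thm:main}(iii) cannot be dropped unless $\mathrm{P}=\mathrm{NP}$. For $D\subseteq\cD$, let $\mathrm{KP}(D)$ be the problem with arbitrary costs on the directions in $D$ and all other directions forbidden. When $D$ contains an opposite pair, we assume by symmetry that $\pm\dn\in D$.

Throughout, $H$ is a simple graph on $\{1,\dots,p\}$ with $q\ge1$ edges, and $\tau$ is the size of its smallest vertex cover.

\subsection{Exact Optimization}

\begin{theorem}[Two cost values are hard]\label{thm:hard}
If $D$ contains two opposite directions, $\mathrm{KP}(D)$ is NP-hard. This holds even if each block has one cost, $1$ or $2$, for all directions in $D$.
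\end{theorem}
\begin{proof}
Put $m=(p+1)q$. For each vertex $i$, take the strip $\{0,\dots,2m\}\times\{3i,3i+1\}$. The two blocks of a strip in one column form a \emph{site}. Assign to the $t$-th edge $\{i,j\}$, where $i<j$, the odd column $\xi_t=(2p+2)t-1$. The bottom block $(\xi_t,3i)$ of the lower strip and the top block $(\xi_t,3j+1)$ of the upper strip cost $2$. All other blocks cost $1$. We show that $\OPT=pm+\tau$.

\emph{Lower bound.}
A strip has $2m$ faces and a knock breaks at most two, so every execution pays at least $m$ on each strip. Suppose that it pays exactly $m$ on some strip. It then makes $m$ knocks of cost $1$ there, each breaking two faces. There is only one way to partition the row of faces into adjacent pairs, so one knock occurs in each odd column. Both faces are intact just before that knock. It therefore sends the top block north or the bottom block south.

If this happened on both strips of the $t$-th edge $\{i,j\}$, the execution would knock $(\xi_t,3i+1)$ north and $(\xi_t,3j)$ south. Each of these blocks lies on the ray of the other, which is impossible. The strips costing at least $m+1$ thus form a vertex cover.

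\emph{Upper bound.}
Let $W$ be a minimum vertex cover. \emph{Select} the $m+1$ sites in even columns for each strip in $W$, and the $m$ sites in odd columns for every other strip. Let $K$ consist of the knocks of cost $1$ that send the top block of a selected site north or its bottom block south. After one block of a site is knocked, the other can be picked. If $K$ is sufficient, giving priority to picks therefore costs at most $pm+\tau$.

Let $X$ be a core. It is a union of sites, each horizontally adjacent to another site of $X$. Start at any site of $X$ and repeat two steps. First, if the current site is not selected, move to a horizontally adjacent site of $X$, which is selected. Second, stop if the current site is the highest of $X$ in its column, and otherwise jump to that highest site. At most one horizontal move is made per strip. The walk thus ends within $p$ columns of its start, at a selected site that is highest in its column. A downward walk from the same start likewise ends at a selected site that is lowest in its column.

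The northward knock at the first end and the southward knock at the second are feasible in $X$. Suppose that both cost $2$. Their columns differ by at most $2p$, so both equal the same $\xi_t$, and the two sites lie in the two strips of the $t$-th edge. Both sites are selected and $\xi_t$ is odd, so $W$ misses this edge, a contradiction. One of the two knocks is therefore in $K$, and $K$ is sufficient by Lemma~\ref{lem:core}. \qed
\end{proof}

\subsection{Approximation}\label{sec:inapprox}

\paragraph{Bars.}
Consider a list of intervals with distinct endpoints, ordered from bottom to top. Replace the endpoints by their ranks. An interval $[l,r]$ is realized by a \emph{bar}, which has three parts:
\begin{itemize}
\item a $2\times2$ square in columns $2l,2l+1$, with northeast block $a$;
\item a staircase $a+\dn,\ a+\dn+\de,\ a+2\dn+\de,\ \dots,\ a+L(\dn+\de)$, alternating east and north steps, where $L=2(r-l)-1$;
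\item a $2\times2$ square in columns $2r,2r+1$, with southwest block $b=a+L(\dn+\de)+\dn$.
\end{itemize}
Place the bars in the given order in disjoint horizontal bands, separated by empty rows. Distinct squares use disjoint columns. The staircase of $[l,r]$ meets both columns of every endpoint strictly between $l$ and $r$.

The knocks $(a,\dn)$ and $(b,-\dn)$ are the \emph{inner} knocks of the bar. Its \emph{outer} knocks act in column $2l$ or $2r+1$, and send the top block of that square north or its bottom block south. Inner knocks cost $0$. Some outer knocks receive finite costs below, and all remaining knocks are forbidden.

A bar is \emph{opened} when its first block is deleted. An intact bar is a core, and its staircase obstructs its inner knocks. A finite-cost execution must therefore open it by an outer knock. Afterwards the rest of that square can be picked, followed by the staircase in order. Only the other square remains. We obtain the following rule.
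\begin{itemize}
\item[(R)] Opening a bar southward (northward) at an endpoint requires that all lower (higher) bars containing that endpoint have been opened. If picks are performed exhaustively, this condition also makes the knock feasible.
\end{itemize}
Once all bars are opened and picks are exhausted, each remaining square is alone in its columns. Its inner knock and three picks remove it at no cost.

\paragraph{Setup.}
We define lists of bars $T_0,T_1,\dots$. Each has a \emph{port}: an open interval that lies inside at least one of its bars, contains none of its endpoints, and is to the right of all its left endpoints. The list $T_0$ is a single bar, called a \emph{leaf}, and its port is its interior. The list $T_h$ has three layers, from bottom to top:
\begin{enumerate}
\item copies $1,\dots,p$ of $T_{h-1}$, placed from left to right with gaps between them;
\item for each edge $\{i,j\}$ of $H$, an \emph{edge bar} with one endpoint in the port of copy $i$ and the other in the port of copy $j$;
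\item for each of the $p-1$ gaps, a \emph{reporter} running from a point of that gap to a point to the right of all the copies.
\end{enumerate}
The port of $T_h$ lies to the right of all the copies and to the left of the right endpoints of these reporters. The bars containing it are exactly these reporters.

Above $T_h$, place one more bar, the \emph{roof}. It starts to the left of everything and ends in the port of $T_h$, so it contains every other left endpoint. The outer knocks of finite cost are as follows.
\begin{center}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{lllc}
\toprule
Bar & End & Direction & Cost\\
\midrule
leaf & left & south & 1\\
edge bar & either & south & 0\\
reporter & left & south & 0\\
roof & right & south & 0\\
every bar except the roof & left & north & 0\\
\bottomrule
\end{tabular}
\end{center}

\begin{lemma}[Costs multiply]\label{lem:power}
This instance has $O(p^{4h})$ blocks, and $\OPT=\tau^h$.
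\end{lemma}
\begin{proof}
The number $N_h$ of bars in $T_h$ satisfies $N_h=pN_{h-1}+q+p-1\le p^2N_{h-1}$. Each bar has $O(N_h)$ blocks, which gives the size bound. Call a copy of $T_j$ \emph{unlocked} when all of its bars that contain its port have been opened.

\emph{Lower bound.}
Take a finite-cost execution and consider the period before the roof is opened. By (R), every opening in this period is southward, and $T_h$ is unlocked by its end. We claim that every copy of $T_j$ unlocked in this period has at least $\tau^j$ opened leaves. This is clear for $j=0$.

For $j\ge1$, all reporters in the top layer of the copy have been opened. Each edge bar in its middle layer spans a gap, and so contains the left endpoint of one of these reporters. By (R), it has been opened too. That opening took place in the port of one of its two copies of $T_{j-1}$, which was therefore unlocked. The unlocked copies of $T_{j-1}$ thus form a vertex cover of $H$, and the claim follows by induction. Each leaf opened in this period costs $1$, so $\OPT\ge\tau^h$.

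\emph{Upper bound.}
Perform picks exhaustively. We unlock an untouched copy of $T_j$ at cost $\tau^j$, using southward knocks on its own bars. Bars outside the copy do not interfere, since each is either above it or horizontally disjoint from it. For $j=0$, open the leaf.

For $j\ge1$, first unlock the $\tau$ copies of $T_{j-1}$ indexed by a minimum vertex cover. Next open the edge bars from bottom to top, each at an endpoint in the port of an unlocked copy. Finally open the reporters from bottom to top. Their left endpoints lie in gaps, so only edge bars and earlier reporters are below them. Rule (R) permits all these openings, and the last two stages are free.

Once $T_h$ is unlocked, open the roof. Then open all remaining bars northward, from top to bottom, and remove the leftover squares. None of this adds any cost. \qed
\end{proof}

\begin{theorem}[Inapproximability]\label{thm:inapprox}
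Let $D$ contain two opposite directions, and restrict the costs on $D$ to $\{1,k,k^2\}$. Then $\mathrm{KP}(D)$ has no polynomial-time approximation
\begin{enumerate}
\item[(i)] within any constant factor, unless $\mathrm{P}=\mathrm{NP}$;
\item[(ii)] within $2^{(\log k)^{1-\varepsilon}}$ for any fixed $\varepsilon\in(0,1)$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$.
\end{enumerate}
\end{theorem}
\begin{proof}
In the instance of Lemma~\ref{lem:power}, replace the costs $0,1,\infty$ on the directions in $D$ by $1,k,k^2$. An execution has at most $k$ knocks, and $\tau^h\le p^h\le k$. The new optimum therefore lies between $k\tau^h$ and $2k\tau^h$. If a $\rho$-approximation returns cost $V$, then
\[
\tau\ \le\ (V/k)^{1/h}\ \le\ (2\rho)^{1/h}\,\tau .
\]
For constant $\rho$, a constant $h$ makes $(2\rho)^{1/h}<1.36$, and the instance has polynomial size. Part~(i) follows from~\cite{ds}.

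For~(ii), take $h=\lceil(\log p)^{1/\varepsilon}\rceil$. Then $\log k=O(h\log p)$, so the reduction takes quasi-polynomial time. Moreover $h^{-1}\log(2\rho)=O((\log p)^{-\varepsilon})$. The factor $(2\rho)^{1/h}$ is again below $1.36$ for all large $p$. \qed
\end{proof}

\begin{corollary}[Dichotomy]
If $D\subseteq\cD$ contains no two opposite directions, $\mathrm{KP}(D)$ is solvable in polynomial time, and in time $k^{1+o(1)}$ when the finite costs are polynomially bounded. Otherwise it is NP-hard to approximate within any constant factor.
\end{corollary}
\begin{proof}
In the first case, reflections give $D\subseteq\{\dn,\de\}$, so every instance is tilted and Theorem~\ref{thm:main} applies. The second case is the reduction in Theorem~\ref{thm:inapprox}(i). \qed
\end{proof}

\section{Discussion}

With unit costs, faces alone determine the optimum, because the knocks can always be placed away from the feet of bridges. With general tilted costs that freedom disappears, and chains take the place of faces. One extra constraint per bridge suffices to account for them while preserving the flow structure. Opposite directions behave differently, since two knocks can obstruct each other from any distance.

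\paragraph{Limitations.}
The results concern the discrete model of~\cite{lu}, with identical grid-aligned blocks and unconstrained destinations. Costs are fixed in advance and do not depend on which blocks remain. No simulation or hardware experiments were performed, and the almost-linear bound relies on a flow algorithm of mainly theoretical interest. Any minimum-cost flow routine can replace it in Algorithm~\ref{alg:solver}.

Tilt is a sufficient condition for tractability, and other tractable families of four-direction costs may exist. The hardness proofs use long rays and arrangements with empty cells. They leave open the complexity of general costs on full rectangles, and of general costs when a knock needs only bounded clearance.

\end{document}
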